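\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem*{theorem}{Theorem}

\begin{document}

\begin{center}
{\Large\bf A Contraction Proof of the Oscillations in\\[2pt]
Rock-Paper-Scissors Games with Mutations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\\
We give a short proof of Mobilia's bifurcation diagram for the mean-field,
cyclically symmetric rock-paper-scissors game with a uniform mutation rate
$\mu$. (a) If $\mu$ is positive and at least a threshold $\mu_c$, all
trajectories tend to the coexistence state. (b) If $0<\mu<\mu_c$, all
non-stationary trajectories tend to a limit cycle. (c) If $\mu=0<\mu_c$, all
non-stationary interior trajectories tend to a heteroclinic cycle. The main
observation is that in case (b) the return map is a contraction in an explicit
coordinate. This gives existence, uniqueness, hyperbolicity and global
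attraction of the cycle at once, without the Hopf theorem or the
Poincar\'e--Bendixson theorem. The same identities give its amplitude,
frequency and relaxation rate near the threshold. We also recover the power
spectrum and mean escape time within the linear noise approximation.

\section{Introduction}

Cyclic dominance is one of the standard explanations for the coexistence of
competing species, and the rock-paper-scissors game is its simplest model.
Without mutations, the symmetric game leads to damped oscillations, to neutral
cycles, or to a heteroclinic cycle along which each species in turn comes close
to extinction \citep{ML,HS}. \citet{M} found that mutations add a fourth
possibility: a stable limit cycle, created in a supercritical Hopf bifurcation
as the mutation rate is lowered. Such bifurcations have since been studied for
other mutation patterns and mechanisms \citep{PCL,TS,CAC}, and \citet{YRD}
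analysed the effect of noise on the period of the cycle.

Mobilia's argument reduces the equations to a third-order normal form,
determines the sign of the first Lyapunov coefficient, and appeals to the Hopf
theorem. \citet{TS} refer to it for uniform mutations, and we know of no simpler
published proof. The argument is local: it produces a small cycle near the
threshold. The diagram in \citet{M}, supported by numerical integration, makes
the larger claim that the fixed point or the cycle attracts globally throughout
its parameter region.

Here we prove the whole diagram in three steps. The inequality of arithmetic and
geometric means (AM--GM) shows that trajectories always turn in one direction.
A cubic polynomial $H$ then serves as a radial coordinate. Finally, one
differentiation shows that, in the oscillatory region, the return map contracts
the variable $H^{-1/3}$.

Several ingredients are classical. The Lyapunov function $abc$, and its use
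without mutations, are found in \citet{HS} and go back to \citet{ML}.
Equation~\eqref{z} below has the form of the model equation for the $1{:}3$
resonance \citep{A}, and $H$ is the Hamiltonian familiar from that problem.
Uniqueness of the cycle in the unfolding of the resonance was proved by
\citet{H}, and more simply by \citet{CLW}; see \citet{ZK} for an approach to
codimension-two unfoldings through Li\'enard equations. We use none of these
uniqueness theorems. Our contraction estimate says that $H^{-4/3}$ is a Dulac
function, and seeking such functions among powers of polynomials is the method
of Cherkas and of \citet{GG}. What we add is this choice of function, together
with the observation that it controls the whole simplex.

Section 2 describes the model. Section 3 states and proves the theorem.
Section 4, which the theorem does not need, treats the linear noise
approximation. Section 5 concludes.

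\section{The Game with Mutations}

The densities $(s_A,s_B,s_C)=(a,b,c)$ lie in the simplex
$\Delta=\{a,b,c\ge0,\ a+b+c=1\}$, whose centre is
$s^*=(\frac13,\frac13,\frac13)$. A winner gains $1$, a loser pays $\epsilon>0$,
and each species mutates into each of the others at rate $\mu\ge0$. The
mean-field dynamics is
\begin{equation}\label{RE}
\dot s_j=s_j(\pi_j-\bar\pi)+\mu(1-3s_j),
\end{equation}
where $\pi_A=c-\epsilon b$, $\pi_B=a-\epsilon c$, $\pi_C=b-\epsilon a$ and
$\bar\pi=(1-\epsilon)(ab+bc+ca)$. Put
\[
\delta=\epsilon-1,\qquad \mu_c=\frac{\delta}{18},\qquad
\lambda=\frac\delta6-3\mu,\qquad \omega_0=\frac{1+\epsilon}{2\sqrt3}.
\]
We draw $\Delta$ as an equilateral triangle centred at the origin, using
\[
z=re^{i\theta}=\frac{a+\zeta b+\zeta^2c}{\sqrt3},\qquad \zeta=e^{2\pi i/3}.
\]
Then $r^2=\frac13-(ab+bc+ca)$. Up to a rotation, $z$ is the variable
$y_A+iy_B$ of \citet{M}.

If $\mu=0$, the interior, the edges and the vertices of $\Delta$ are invariant.
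If $\mu>0$, the bound $\dot s_j\ge\mu-(1+\epsilon+3\mu)s_j$ shows that every
trajectory enters, and never leaves, the smaller triangle
\[
K=\Big\{s\in\Delta:\ \min_j s_j\ge\frac{\mu}{2(1+\epsilon+3\mu)}\Big\}.
\]

\section{The Mean-Field Dynamics}

\begin{theorem}
Consider \eqref{RE} on $\Delta$, with $\epsilon>0$ and $\mu\ge0$.
\begin{enumerate}
\item[(a)] If $\mu>0$ and $\mu\ge\mu_c$, then $s^*$ is stable and attracts
$\Delta$. If $\mu=0$ and $\epsilon<1$, it is stable and attracts the interior.
In these cases a non-stationary trajectory tending to $s^*$ satisfies
$\dot\theta\to\omega_0$ and, for some $C\neq0$,
\[
z\sim Ce^{(\lambda+i\omega_0)t}\quad\text{if }\lambda<0,\qquad
r\sim\frac1{6\sqrt{\mu t}}\quad\text{if }\lambda=0.
\]
\item[(b)] If $0<\mu<\mu_c$, there is exactly one periodic orbit $\Gamma$. It
is hyperbolic and stable, and it attracts $\Delta\setminus\{s^*\}$. Put
$r_\infty=\sqrt{\lambda/\delta}$. As $\mu\uparrow\mu_c$ with $\epsilon$ fixed,
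$\Gamma$ has radius $r=r_\infty+O(r_\infty^2)$, Floquet exponent
$-2\lambda(1+O(r_\infty))$ and angular frequency
\[
\omega=\omega_0-\frac{2(1+\epsilon+\epsilon^2)}{9\omega_0}\,r_\infty^2
+O(r_\infty^3).
\]
Thus $\mu_c$ is a supercritical Hopf bifurcation point.
\item[(c)] If $\mu=0$ and $\epsilon>1$, the boundary of $\Delta$ is a
heteroclinic cycle, and it is the limit set of every non-stationary interior
trajectory. If $\mu=0$ and $\epsilon=1$, all such trajectories are periodic.
\end{enumerate}
\end{theorem}

We use two general facts. The first is the contraction principle. The second is
Lyapunov's criterion: if a $C^1$ function $V$ vanishes at $s^*$ and satisfies
$V>0>\dot V$ on the rest of a compact forward-invariant neighbourhood of $s^*$,
then $s^*$ is stable and attracts that neighbourhood.

\subsection{An angle and a radial coordinate}

Let $S=a^2+\zeta b^2+\zeta^2c^2$ and $W=bc+\zeta ca+\zeta^2ab$. Expanding gives
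$3\bar z^2=S+2W$ and $\sqrt3\,z\,(a+b+c)=S-W$, so $W=\bar z^2-z/\sqrt3$. Also
$a\pi_A+\zeta b\pi_B+\zeta^2c\pi_C=(\zeta^2-\epsilon\zeta)W$. Hence \eqref{RE}
reads $\dot z=\gamma W-(\bar\pi+3\mu)z$, where
$\gamma=(\zeta^2-\epsilon\zeta)/\sqrt3=\sqrt3\,(\delta/6-i\omega_0)$. Since
$-\bar\pi=\delta(\frac13-r^2)$, we obtain the exact equation
\begin{equation}\label{z}
\dot z=(\lambda+i\omega_0-\delta r^2)\,z+\gamma\bar z^2 .
\end{equation}
With $k(\theta)=\operatorname{Im}(\gamma e^{-3i\theta})$, its polar form is
\begin{equation}\label{polar}
\dot r=r(\lambda-\delta r^2)-\tfrac13k'r^2,\qquad
\dot\theta=\Omega:=\omega_0+kr .
\end{equation}
Note that $|k|\le|\gamma|\le(1+\epsilon)/\sqrt3=2\omega_0$. As $r<1$, this
gives $\Omega\le3\omega_0$.

We can also compute $r^2\Omega=\operatorname{Im}(\bar z\dot z)$ directly from
\eqref{RE}. The mutation terms cancel, leaving
\begin{align*}
2\sqrt3\,r^2\Omega&=\sum_{\rm cyc}(a\dot b-b\dot a)
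=\sum_{\rm cyc}ab(\pi_B-\pi_A)\\
&=(a^2b+b^2c+c^2a-3abc)+\epsilon\,(ab^2+bc^2+ca^2-3abc).
\end{align*}
By AM--GM, both brackets are positive except at the vertices and at $s^*$. At
$s^*$ we have $\Omega=\omega_0$. Therefore
\begin{equation}\label{turn}
\Omega>0\quad\text{on $\Delta$, except at the vertices.}
\end{equation}

Now define the cubic polynomial
\begin{equation}\label{H}
H=\tfrac12\omega_0r^2+\tfrac13kr^3=\tfrac16r^2(\omega_0+2\Omega).
\end{equation}
On $\Delta$ we have $H\ge\omega_0r^2/6$, and $H$ increases along each ray
because $\partial_rH=r\Omega$. When we differentiate $H$ along \eqref{polar},
the terms in $k'$ cancel:
\begin{equation}\label{Hdot}
\dot H=\Omega\,r^2(\lambda-\delta r^2).
\end{equation}

\subsection{Stable coexistence and the heteroclinic cycle}

If $\epsilon>1$ and $\mu\ge\mu_c$, then $\lambda\le0<\delta$. By \eqref{Hdot},
Lyapunov's criterion applies to $H$ on $K$.

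For $\epsilon\le1$ or $\mu=0$ we use the classical function $V=-\ln(27abc)$. It
is strictly convex, has its minimum $0$ at $s^*$, and tends to infinity at the
boundary. By \eqref{RE},
\[
\dot V=3\delta r^2-\mu\Big(\frac1a+\frac1b+\frac1c-9\Big),
\]
and the bracket is positive away from $s^*$. If $\delta\le0$ and
$(\delta,\mu)\ne(0,0)$, Lyapunov's criterion applies on every set
$\{V\le v\}$ with $v>0$. This proves the stability and attraction in (a).

If $\delta=\mu=0$, then $V$ is conserved, and by \eqref{turn} its level curves
are periodic orbits.

If $\mu=0<\delta$, then by \eqref{turn} the edges are connections
$A\to B\to C\to A$. Along a non-stationary interior trajectory $V$ increases,
so $r$ stays away from $0$ and $V\to\infty$. The trajectory thus approaches the
boundary. If the increasing function $\theta$ were bounded, the trajectory
would converge to a fixed point on the boundary, that is, to a vertex. This is
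impossible, because $\dot b/b>0$ near $A$, and likewise at $B$ and $C$. So
$\theta\to\infty$ and the limit set is the whole boundary. This proves (c).

\subsection{The limit cycle}

Let $0<\mu<\mu_c$, so that $0<6\lambda<\delta$. On $K$ the angular velocity
$\Omega$ has a positive minimum. On $K\setminus\{s^*\}$ we may therefore take
$\theta$ as time and
\[
u=H^{-1/3}
\]
as position. For each $\theta$, the variable $u$ ranges over a closed
half-line. By \eqref{Hdot},
\[
\frac{du}{d\theta}=G(u,\theta):=-\tfrac13H^{-4/3}\,r^2(\lambda-\delta r^2).
\]
Divide $\partial_rG$ by $\partial_ru=-\frac13H^{-4/3}r\Omega$ and use
\eqref{H}. This gives
\begin{equation}\label{key}
\frac{\partial G}{\partial u}
=\frac{2\lambda-4\delta r^2}{\Omega}
-\frac{8(\lambda-\delta r^2)}{\omega_0+2\Omega}
=-\,\frac{2\,[\lambda\omega_0+2\lambda kr+2\delta\omega_0r^2]}
{\Omega\,(\omega_0+2\Omega)} .
\end{equation}
Since $k\ge-2\omega_0$ and $\delta>6\lambda$, the square bracket is at least
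\[
\lambda\omega_0(1-4r+12r^2)\ge\tfrac23\lambda\omega_0 .
\]
The denominator lies in $(0,21\omega_0^2]$. Hence $\partial_uG\le-\kappa$ with
$\kappa=\lambda/(16\omega_0)$, and any two solutions satisfy
\begin{equation}\label{contr}
|u_1(\theta)-u_2(\theta)|\le e^{-\kappa\theta}\,|u_1(0)-u_2(0)|
\qquad(\theta\ge0).
\end{equation}
The return map $\Pi:u(0)\mapsto u(2\pi)$ is thus a contraction of a closed
half-line into itself. Its fixed point gives a periodic orbit $\Gamma$, which
is hyperbolic and stable because $|\Pi'|\le e^{-2\pi\kappa}<1$. Every
non-stationary trajectory enters $K$ and then tends to $\Gamma$ by
\eqref{contr}. In particular, there is no other periodic orbit.

\subsection{Amplitude, frequency and relaxation}

The phase portraits are now established. It remains to read off the asymptotic
formulas.

{\it Amplitude.} At the maximum and the minimum of $H$ on $\Gamma$,
Eq.~\eqref{Hdot} forces $r=r_\infty$. So
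$H=\frac12\omega_0r_\infty^2+O(r_\infty^3)$ all along $\Gamma$. The bound
$H\ge\omega_0r^2/6$ gives $r=O(r_\infty)$, and then \eqref{H} gives
$r=r_\infty+O(r_\infty^2)$.

{\it Frequency.} On $\Gamma$, Eq.~\eqref{polar} gives
$dr/d\theta=-k'r_\infty^2/(3\omega_0)+O(r_\infty^3)$. Hence
$r=\text{const}-kr_\infty^2/(3\omega_0)+O(r_\infty^3)$. The means of $k$ and
$k^2$ over $\theta$ are $0$ and $|\gamma|^2/2=(1+\epsilon+\epsilon^2)/6$. The
period $T=\int_0^{2\pi}d\theta/\Omega$ is therefore, up to $O(r_\infty^3)$,
\[
\frac1{\omega_0}\int_0^{2\pi}
\Big(1-\frac{kr}{\omega_0}+\frac{k^2r^2}{\omega_0^2}\Big)d\theta
=\frac{2\pi}{\omega_0}
\Big(1+\frac43\cdot\frac{1+\epsilon+\epsilon^2}{6\omega_0^2}\,r_\infty^2\Big)
+O(r_\infty^3).
\]
This is the stated formula for $\omega=2\pi/T$.

{\it Approach to the cycle.} The second fraction in \eqref{key} equals
$\frac43\,d(\ln H)/d\theta$, which integrates to zero around $\Gamma$. At the
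fixed point of $\Pi$ we thus have
\[
\ln\Pi'=\int_0^{2\pi}\partial_uG\,d\theta
=\int_0^T(2\lambda-4\delta r^2)\,dt=-2\lambda T\,(1+O(r_\infty)).
\]

{\it Approach to the fixed point.} In case (a), $r\to0$ gives
$\Omega\to\omega_0$, and $\dot z/z=\lambda+i\omega_0+O(r)$ by \eqref{z}. If
$\lambda<0$, then $r$ decays exponentially, so the error term is integrable and
$z\sim Ce^{(\lambda+i\omega_0)t}$ with $C\ne0$. If $\lambda=0$, then
$\frac{d}{dt}H^{-1}=\delta\Omega r^4/H^2\to4\delta/\omega_0$, so
$r^2\sim2H/\omega_0\sim1/(2\delta t)=1/(36\mu t)$. This completes the proof of
the theorem. \qed

\medskip
\noindent{\it Remark.} The proof does not need Mobilia's normal form, but it
also follows from \eqref{z}. The substitution
$w=z+\gamma\bar z^2/(3i\omega_0-\lambda)$ gives
\[
\dot w=(\lambda+i\omega_0)w+(\beta-i\alpha)|w|^2w+O(|w|^4),\qquad
\beta-i\alpha=-\delta+\frac{2|\gamma|^2}{3i\omega_0-\lambda}.
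\]
At the threshold $\beta=-\delta<0$, so his radius $\sqrt{\lambda/|\beta|}$ is
$r_\infty(1+O(\lambda))$. These are the coefficients of \citet{M}, except that
the factor $1+2\sqrt3\,\omega_0$ in the arXiv formula for $\alpha$ should read
$1+2\sqrt3\,\epsilon\omega_0$, as it does there for $\beta$.

\section{The Linear Noise Approximation}

For completeness we derive the formulas for a population of size $N$ in the
same coordinate. The calculations are standard \citep{G}. As in \citet{M}, they
concern the linear noise approximation about $s^*$; we make no claim about its
error for the underlying birth-death process.

At $s^*$, each of the six transitions of Mobilia's process occurs at rate
$N(1+3\mu)/9$. They move $z$ by six vectors of length $1/N$ that form a regular
hexagon. The noise is therefore isotropic, and the approximation is
\begin{equation}\label{OU}
dz=(\lambda+i\omega_0)z\,dt+\sqrt D\,dB,\qquad D=\frac{1+3\mu}{3N},
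\end{equation}
where $B=B_1+iB_2$ is a standard planar Brownian motion.

\subsection{Quasi-cycles}

For $\lambda<0$ the stationary solution of \eqref{OU} is
$\sqrt D\int_{-\infty}^te^{(\lambda+i\omega_0)(t-s)}dB(s)$. By the It\^o
isometry, $a-\frac13=\frac2{\sqrt3}\operatorname{Re}z$ has autocorrelation
$\frac{2D}{3|\lambda|}e^{\lambda|t|}\cos\omega_0t$. (The prefactor in the arXiv
text is six times larger.) Twice its Fourier transform is Mobilia's power
spectrum,
\[
P(\nu)=\frac{8D}3\,\frac{\nu^2+\nu_0^2}{(\nu^2-\nu_0^2)^2+4\lambda^2\nu^2},
\qquad \nu_0^2=\lambda^2+\omega_0^2 .
\]

\subsection{Escape time}

Let $\lambda\ne0$ and $z(0)=0$, and let $\tau$ be the first time at which
$|z|=R$. The generator of \eqref{OU} acts on functions of $v=|z|^2$ by
$f\mapsto2D(vf')'+2\lambda vf'$. It sends the smooth function
\[
f(v)=\frac1{2\lambda}\int_0^{v}\frac{1-e^{-\lambda x/D}}{x}\,dx
\]
to $1$. It\^o's formula gives
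$\mathbb E[\tau\wedge t]=\mathbb E f(|z(\tau\wedge t)|^2)$, which is bounded in
$t$. Letting $t\to\infty$, we obtain $\mathbb E\tau=f(R^2)$. As $N\to\infty$
with the other parameters fixed, this integral satisfies
\[
\mathbb E\tau\sim\frac{D\,e^{|\lambda|R^2/D}}{2\lambda^2R^2}\quad(\lambda<0),
\qquad
\mathbb E\tau=\frac{\ln(\lambda R^2/D)+\gamma_{\rm E}+o(1)}{2\lambda}
\quad(\lambda>0),
\]
where $\gamma_{\rm E}$ is Euler's constant.

\section{Summary and Outlook}

We have proved the mean-field bifurcation diagram for all $\epsilon>0$ and
$\mu\ge0$. For $\epsilon>1$ and $\mu>0$, one cubic polynomial accounts for both
sides of the threshold. At and above $\mu_c$, $H$ is a Lyapunov function. Below
$\mu_c$, the coordinate $H^{-1/3}$ makes the return map a contraction, which
also rules out any further bifurcation of cycles in $0<\mu<\mu_c$.

The cyclic symmetry is essential to this argument, since it reduces the
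quadratic part of \eqref{z} to the single Hamiltonian term $\gamma\bar z^2$. We
do not know whether a similarly explicit contracting coordinate exists for the
asymmetric mutation patterns of \citet{TS}.

{\small
\begin{thebibliography}{99}

\bibitem[Arnold(1983)]{A}
V.~I. Arnold, {\it Geometrical Methods in the Theory of Ordinary Differential
Equations}, Springer, 1983.

\bibitem[Chakraborty et al.(2023)]{CAC}
S.~Chakraborty, I.~Agarwal and S.~Chakraborty, Replicator-mutator dynamics of
Rock-Paper-Scissors game: Learning through mistakes, arXiv:2312.00791 (2023).

\bibitem[Chow et al.(1989)]{CLW}
S.-N. Chow, C.~Li and D.~Wang, A simple proof of the uniqueness of periodic
orbits in the 1:3 resonance problem, {\it Proc. Amer. Math. Soc.} 105 (1989),
1025--1032.

\bibitem[Gardiner(1985)]{G}
C.~W. Gardiner, {\it Handbook of Stochastic Methods}, 2nd ed., Springer, 1985.

\bibitem[Gasull and Giacomini(2013)]{GG}
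A.~Gasull and H.~Giacomini, Some applications of the extended Bendixson-Dulac
Theorem, arXiv:1305.3402 (2013).

\bibitem[Hofbauer and Sigmund(1998)]{HS}
J.~Hofbauer and K.~Sigmund, {\it Evolutionary Games and Population Dynamics},
Cambridge University Press, 1998.

\bibitem[Horozov(1979)]{H}
E.~I. Horozov, Versal deformations of equivariant vector fields for the cases
of symmetry of order 2 and 3 (in Russian), {\it Trudy Sem. Petrovsk.} 5 (1979),
163--192.

\bibitem[May and Leonard(1975)]{ML}
R.~M. May and W.~J. Leonard, Nonlinear aspects of competition between three
species, {\it SIAM J. Appl. Math.} 29 (1975), 243--253.

\bibitem[Mobilia(2010)]{M}
M.~Mobilia, Oscillatory dynamics in rock-paper-scissors games with mutations,
{\it J. Theor. Biol.} 264 (2010), 1--10; arXiv:0912.5179.

\bibitem[Pais et al.(2012)]{PCL}
D.~Pais, C.~H. Caicedo-N\'u\~nez and N.~E. Leonard, Hopf bifurcations and limit
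cycles in evolutionary network dynamics, {\it SIAM J. Appl. Dyn. Syst.} 11
(2012), 1754--1784.

\bibitem[Toupo and Strogatz(2015)]{TS}
D.~F.~P. Toupo and S.~H. Strogatz, Nonlinear dynamics of the
rock-paper-scissors game with mutations, {\it Phys. Rev. E} 91 (2015), 052907.

\bibitem[Yang et al.(2017)]{YRD}
Q.~Yang, T.~Rogers and J.~H.~P. Dawes, Demographic noise slows down cycles of
dominance, arXiv:1708.00632 (2017).

\bibitem[Zegeling and Kooij(1994)]{ZK}
A.~Zegeling and R.~E. Kooij, Uniqueness of limit cycles in polynomial systems
with algebraic invariants, {\it Bull. Austral. Math. Soc.} 49 (1994), 7--20.

\end{thebibliography}
}

\end{document}
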